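\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Col}{\operatorname{Col}}
\newcommand{\polylog}{\operatorname{polylog}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Linearly Embedding Sparse Vectors from $\ell_2$ to $\ell_1$\\
below the Quadratic Barrier in Arbitrary Ambient Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For all $s\le N$, we construct in deterministic polynomial time an
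$m\times N$ matrix that embeds $s$-sparse vectors from $\ell_2$ to
$\ell_1$ with distortion arbitrarily close to one, where
$m=O(s^{65/34+\eps}\ln^7(N))$ and $65/34<1.912$.
The result holds over the reals and over the complex numbers.
It improves the exponent $4$ of an explicit construction of Foucart, as
well as the exponent $2+o(1)$ that follows from coherence and Indyk's
embedding. Exponents below $2$ were previously available for nearly square
matrices, whereas no relation between $N$ and $s$ is needed here.
The construction combines tangencies of polynomial curves over a prime
field, a family of subspaces in general position, and signs of small bias.
\end{abstract}

\section{Motivation from Deterministic Compressive Sensing}

Let $\bK$ be $\bR$ or $\bC$. A vector in $\bK^N$ is $s$-sparse when at most
$s$ of its entries are nonzero. Compressive sensing \cite{CRT,Don} recovers
all such vectors stably from $m\asymp s\ln(eN/s)$ random linear
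measurements. The usual proofs go through the standard restricted isometry
property (RIP), which asks that $\|Ax\|_2$ be close to $\|x\|_2$ whenever
$x$ is $s$-sparse. One can also start from the `$\ell_2$ to $\ell_1$' RIP,
\begin{equation}\label{RIP21}
(1-\delta)\|x\|_2\le\|Ax\|_1\le(1+\delta)\|x\|_2
\qquad\text{for all $s$-sparse }x\in\bK^N.
\end{equation}
The ratio of the two constants is called the distortion. Bounded distortion
is enough for recovery by basis pursuit, and distortion close to one also
covers one-bit measurements, see \cite[Chapters 14 and 17]{BookDS}.

Deterministic matrices lag far behind random ones for both properties.
Foucart \cite{Fou} suggested that the `$\ell_2$ to $\ell_1$' RIP might be
the more tractable of the two. His main theorem gives an explicit complex
matrix with distortion $2$ and $s^4\polylog(N)$ rows. He also observed that
less explicit tools bring the exponent down to about $2$. This is the
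quadratic barrier familiar from the standard RIP.

The purpose of this note is to pass that barrier without restricting $N$.
For fixed $\delta,\eps\in(0,1)$, Theorem~\ref{ThmMain} produces in
deterministic polynomial time a matrix $A\in\bK^{m\times N}$ that satisfies
\eqref{RIP21} with
\[
m\le C(\delta,\eps)\,s^{65/34+\eps}\,\ln^7(N).
\]
For instance, $O(s^{1.92})$ rows suffice when $N$ is any fixed power of $s$,
and $O(s^{1.99})$ rows suffice when $N\le\exp(s^{1/100})$. The exponent is
still far from the optimal value $1$, and the method does not yield the
standard RIP, see Remark~\ref{RkNotRIP}.

Section~\ref{SecKnown} reviews earlier constructions and describes the
strategy. Section~\ref{SecMaps} counts collisions for two families of maps.
Section~\ref{SecBlock} uses these maps to embed sparse vectors into an
$\ell_1$-sum of Euclidean spaces, which is the heart of the matter.
Section~\ref{SecMain} deduces the main theorem, and
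Section~\ref{SecOutlook} records a consequence for binary codes.

\section{Earlier Deterministic Results}\label{SecKnown}

The constructions of standard RIP matrices in the literature fall into two
groups.
\begin{itemize}
\item Matrices with small coherence, such as those of DeVore \cite{DeV},
exist for every $N$ and have $s^2\polylog(N)$ rows.
\item Subquadratic constructions have few columns. Bourgain, Dilworth, Ford,
Konyagin, and Kutzarova \cite{BDFKK} reach $m\asymp s^{2-\eps_0}$ with
$N\le m^{1+\eps_1}$, for very small $\eps_0,\eps_1>0$, see also \cite{FKS}.
K\"ummerle and Mixon \cite{KM} recently reached $m=s^{3/2+o(1)}$, with
$N=m^{1+o(1)}$ columns selected from a frame of about $m^{4/3}$ vectors.
\end{itemize}
Each of these becomes an `$\ell_2$ to $\ell_1$' RIP matrix after composition
with the embedding of Indyk \cite{Ind}, which maps $\ell_2^M$ into
$\ell_1^{M^{1+o(1)}}$ with distortion $1+o(1)$, see also
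\cite[Section 1.1]{GLR}. We use it in the following form, in which small
values of $M$ are covered by padding with zeros.

\begin{theorem}[Indyk]\label{ThmIndyk}
Fix $\delta,\eps\in(0,1)$. For every $M\ge1$, one can construct in
deterministic time polynomial in $M$ a real matrix $F$ with $M$ columns and
at most $C(\delta,\eps)M^{1+\eps}$ rows such that
\[
(1-\delta)\|z\|_2\le\|Fz\|_1\le(1+\delta)\|z\|_2
\qquad\text{for all }z\in\bR^M.
\]
\end{theorem}

For unrestricted $N$, this composition gives $m=s^{2+o(1)}\polylog(N)$,
which is the best earlier bound known to us. In the nearly square regime of
\cite{KM}, it gives a smaller exponent than ours.

We depart from this scheme by not asking for a standard RIP matrix in the
first step. Instead, we build a family of matrices $B_{y,u}$ such that the
\emph{average} of $\|B_{y,u}x\|_2$ is close to $\|x\|_2$, and we apply $F$
to each of them. Such $\ell_1$-sums of Euclidean spaces already serve as
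intermediate spaces in \cite{Ind}. Their advantage here is that an average
of norms is less sensitive to rare large values than an average of squared
norms. The matrix $B_{y,u}$ has three ingredients.
\begin{itemize}
\item A map $T_y$ sends the $N$ indices to a set of size about $s^{21/17}$
by evaluating a polynomial and its derivative at $y$. This is the map behind
the expanders of Kalev and Ta-Shma \cite{KT}, which follow those of
Guruswami, Umans, and Vadhan \cite{GUV}. We count its collisions by the
tangency argument of Ellenberg, Solymosi, and Zahl \cite{ESZ}.
\item A linear map $H_u$ reduces the size further, to about $s^{16/17}$.
\item Signs of small bias, in the style of \cite{AGHP}, damp the collisions.
Two indices that collide under $T_y$ collide for all $u$, so signs depending
on $u$ create cancellation between them. The parameter $u$ is therefore used
twice, for hashing and for cancellation, but is paid for only once in the
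number of rows.
\end{itemize}
The closest precedent we know for this kind of composition is due to
Guruswami and Rudra \cite{GR}, who concatenate an algebraic outer code with
an inner sign code to decode beyond the Johnson bound. We return to their
result in Section~\ref{SecOutlook}.

\section{Two families of maps with few collisions}\label{SecMaps}

From now on, $N\ge2$, the coordinates of $\bK^N$ are indexed by
$[0:N-1]=\{0,\ldots,N-1\}$, and $n=\lceil\log_2N\rceil$. For an index $j$,
let $f_j$ be the polynomial of degree less than $n$ whose coefficients are
the binary digits of $j$. These polynomials are distinct over every field.
The symbols $\bE_y$ and $\bE_u$ denote uniform averages.

For a prime $p$ and for $y\in\bF_p$, the first map is
\[
T_y(j)=\big(f_j(y),f_j'(y)\big)\in\bF_p^2 .
\]
Given $S\subseteq[0:N-1]$, let $P_L(S)$ be the number of pairs
$(y,z)\in\bF_p\times\bF_p^2$ such that $T_y(j)=z$ for at least $L$ indices
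$j\in S$. The next lemma is a version of \cite[Theorem 1]{ESZ}. We include
the proof because we need the dependence on the degree. Its last step is the
sampling argument of Clarkson and Shor \cite{CS}.

\begin{lemma}\label{LemTangent}
If $|S|\le k$ and $L\ge2$ is an integer, then $P_L(S)\le48\,n\,(k/L)^{3/2}$.
\end{lemma}

\begin{proof}
We may assume that $|S|=k\ge1$. Set $h=\lfloor\sqrt{2k}\rfloor$. Call $y$ a
\emph{contact} of $j\in S$ if $T_y(j)=T_y(j')$ for some other $j'\in S$.
We claim that some $j\in S$ has at most $4nh$ contacts.

Suppose not. Then $p>4nh$. Moreover $k>h$, since an index has at most
$(k-1)n$ contacts. Let $\cQ$ be the space of $Q\in\bF_p[X,Y,Z]$ with
$\deg_XQ\le2nh$, $\deg_YQ\le h$, and $\deg_ZQ\le h$. For $Q\in\cQ$, each
polynomial $Q(X,f_j,f_j')$ has degree at most $4nh$. Because
\[
\dim\cQ=(2nh+1)(h+1)^2>k(4nh+1),
\]
some nonzero $Q\in\cQ$ satisfies
\begin{equation}\label{Vanish}
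Q(X,f_j,f_j')=0\qquad\text{for all }j\in S.
\end{equation}
Choose such a $Q$ with $\deg_ZQ$ minimal. If $\deg_ZQ=0$, then $Q$ is a
nonzero polynomial in $Y$ over $\bF_p(X)$ with $k>h$ roots $f_j$, which is
impossible. Hence $1\le\deg_ZQ\le h<p$, and $\partial_ZQ$ is a nonzero
element of $\cQ$.

Let $y$ be a contact of $j$, witnessed by $j'$, and put $g=f_{j'}-f_j$.
Then $g$ vanishes at $y$ to some exact order $t$ with $2\le t<n<p$, so $g'$
vanishes there to exact order $t-1$. Both $g$ and $(g')^2$ are divisible by
$(X-y)^t$. Expanding $Q(X,f_j+g,f_j'+g')$ and using \eqref{Vanish} for $j$
and $j'$ therefore gives
\[
\partial_ZQ(X,f_j,f_j')\,g'\equiv0\pmod{(X-y)^t}.
\]
It follows that $\partial_ZQ(X,f_j,f_j')$ vanishes at $y$. This polynomial
thus has more than $4nh$ roots and is zero. As $j$ was arbitrary,
$\partial_ZQ$ satisfies \eqref{Vanish}, against the choice of $Q$. The claim
is proved.

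Removing an index from $S$ lowers $P_2(S)$ by at most the number of its
contacts. Applying the claim repeatedly, we obtain
\begin{equation}\label{P2}
P_2(S)\le4\sqrt2\,n|S|^{3/2}\le6n|S|^{3/2}\qquad\text{for every set }S.
\end{equation}

Now let $2\le L\le k$, the case $L>k$ being trivial. Form $S'\subseteq S$ by
keeping each index independently with probability $2/L$. Among $L$ given
indices, fewer than two are kept with probability
\[
(1-2/L)^L+2(1-2/L)^{L-1}\le3(1-2/L)^{L-1}\le3e^{-2}<1/2 .
\]
Here we used $(1-a)/(1+a)\le e^{-2a}$ with $a=1/(L-1)$. Also
$\bE|S'|^2\le(2k/L)^2+2k/L\le6(k/L)^2$. By \eqref{P2} and Jensen's
inequality,
\[
P_L(S)\le2\,\bE P_2(S')\le12n\big(\bE|S'|^2\big)^{3/4}
\le48\,n\,(k/L)^{3/2}.\qedhere
\]
\end{proof}

For the second family, let $q\ge8$ be a power of two and let
$\cU=\bF_{q^2}\times\bF_{q^2}$, so that $|\cU|=q^4$. There are
$(q^5-q)/5\ge q^4$ monic irreducible polynomials of degree $5$ over $\bF_q$.
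Assign distinct ones $\pi_u$ to the elements $u\in\cU$. Let $\cP$ be the
space of polynomials of degree at most $20$ over $\bF_q$. It is dual to
$\bF_q^{21}$ under the pairing $[z,\sum_lg_lX^l]=\sum_{l=0}^{20}z_lg_l$.
Define
\[
H_u:\bF_q^{21}\to\bF_q^{16},\qquad
H_u(z)=\big([z,X^l\pi_u]\big)_{l=0}^{15}.
\]
The kernel $W_u$ of $H_u$ is the annihilator of the $16$-dimensional space
$\cP_u$ of multiples of $\pi_u$ in $\cP$, so $\dim W_u=5$. Four distinct
spaces $\cP_u$ intersect in the multiples of a polynomial of degree $20$,
that is, in a line. The sum of the four corresponding kernels then has
dimension $20$. Consequently,
\begin{equation}\label{Direct}
\text{the sum of any four distinct subspaces $W_u$ is direct.}
\end{equation}
For a power of two $t$, let $\chi_t(a)=(-1)^{\operatorname{Tr}(a)}$ be the
canonical additive character of $\bF_t$. The first estimate for $H_u$ is of
expander-mixing type.

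\begin{lemma}\label{LemMixing}
For every real vector $w$ indexed by $\bF_q^{21}$,
\[
\bE_u\sum_{z,z':\,H_u(z)=H_u(z')}w_zw_{z'}
\le\frac{\|w\|_1^2}{q^{16}}+4q\,\|w\|_2^2 .
\]
\end{lemma}

\begin{proof}
Put $\widehat w(g)=\sum_zw_z\chi_q([z,g])$ for $g\in\cP$. By orthogonality
of characters, the inner sum equals
$q^{-16}\sum_{g\in\cP_u}\widehat w(g)^2$. We have
$|\widehat w(0)|\le\|w\|_1$, and a nonzero $g\in\cP$ is divisible by at most
four of the $q^4$ polynomials $\pi_u$. Parseval's identity
$\sum_g\widehat w(g)^2=q^{21}\|w\|_2^2$ now bounds the average by
$q^{-16}(\|w\|_1^2+4q^{17}\|w\|_2^2)$.
\end{proof}

The second estimate is stronger on small sets, because the square root is
taken before averaging. For $V\subseteq\bF_q^{21}$, let $\Col_u(V)$ be the
number of ordered pairs of distinct $z,z'\in V$ with $H_u(z)=H_u(z')$.

\begin{lemma}\label{LemCol}
For every $V\subseteq\bF_q^{21}$, one has
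$\bE_u\sqrt{\Col_u(V)}\le4|V|^{2/3}/q$.
\end{lemma}

\begin{proof}
Let $d=|V|$, which we may assume positive. If $q^9\le d\le q^{21}$, then
Lemma~\ref{LemMixing} gives
\[
\bE_u\Col_u(V)\le d^2/q^{16}+4qd\le5d^{4/3}/q^2,
\]
and Jensen's inequality concludes.

Assume that $d<q^9$. A \emph{cell} with label $u$ is a nonempty intersection
of $V$ with a coset of $W_u$. Cells with the same label are disjoint, and
cells with different labels share at most one point, by \eqref{Direct}. Call
a cell \emph{large} if it has more than $\sqrt{2d}$ points and \emph{small}
otherwise. Split $\Col_u(V)=\Col_u^{\rm large}+\Col_u^{\rm small}$ according
to the cell containing the pair.

If $C_1,\ldots,C_t$ are distinct large cells and
$1\le t\le\lceil\sqrt{2d}\,\rceil$, then $|C_i|>t-1$ for all $i$, so that
\[
d\ge\sum_{i=1}^t|C_i|-\binom t2\ge\frac12\sum_{i=1}^t|C_i|
>\frac t2\sqrt{2d}.
\]
This forces $t<\sqrt{2d}$. There are thus fewer than
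$\lceil\sqrt{2d}\,\rceil$ large cells, and the same display shows that their
sizes add up to at most $2d$. Since $(\Col_u^{\rm large})^{1/2}$ is at most
the total size of the large cells with label $u$,
\begin{equation}\label{Large}
\bE_u\big(\Col_u^{\rm large}\big)^{1/2}\le2d/q^4\le2d^{2/3}/q .
\end{equation}

For the small cells we count paths of length two, as in \cite{KST}. Write
$z\sim z'$ if $z\ne z'$ lie in a common small cell. Each edge of this graph
has a unique label, so
$E:=\sum_u\Col_u^{\rm small}=\sum_{z\in V}\deg(z)$. The sum
$\sum_z\deg(z)^2$ counts the triples with $z'\sim z\sim z''$. At most
$\sqrt{2d}\,E$ of them have two equal labels. In each remaining triple,
$z''-z'=(z-z')+(z''-z)$ is a sum of nonzero elements of two different
subspaces $W_u$. By \eqref{Direct}, a vector has at most one such
representation up to the order of the terms. So $(z',z'')$ leaves at most
two choices for $z$. Altogether,
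\[
E^2/d\le\sum_{z\in V}\deg(z)^2\le\sqrt{2d}\,E+2d^2,
\]
which implies $E\le4d^{3/2}$. Therefore
\begin{equation}\label{Small}
\bE_u\big(\Col_u^{\rm small}\big)^{1/2}\le(E/q^4)^{1/2}
\le2d^{3/4}/q^2\le2d^{2/3}/q .
\end{equation}
Adding \eqref{Large} and \eqref{Small} finishes the proof.
\end{proof}

\section{Explicit embedding of $s$-sparse vectors from $\ell_2^N$ to an
$\ell_1$-sum of Euclidean spaces}\label{SecBlock}

The signs come from the Reed--Solomon--Hadamard construction of small-bias
spaces, see \cite{AGHP}. For a power of two $t$ and for $j\ne j'$, summing
first over $b$ shows that
\begin{equation}\label{Bias}
\frac1{t^2}\sum_{a,b\in\bF_t}\chi_t(bf_j(a))\,\chi_t(bf_{j'}(a))
=\frac{|\{a\in\bF_t:f_j(a)=f_{j'}(a)\}|}{t}\in\Big[0,\frac nt\Big].
\end{equation}
Let $r\ge2$ be another power of two. Define signs $\sigma_j(u)$ and unit
vectors $v_j\in\bR^{r^2}$ by
\[
\sigma_j(u)=\chi_{q^2}(bf_j(a))\ \text{ for }u=(a,b)\in\cU,
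\qquad
v_j=\frac1r\big(\chi_r(bf_j(a))\big)_{a,b\in\bF_r}.
\]
According to \eqref{Bias},
\begin{equation}\label{Coh}
|\bE_u\,\sigma_j(u)\sigma_{j'}(u)|\le\frac n{q^2}
\qquad\text{and}\qquad
|\langle v_j,v_{j'}\rangle|\le\frac nr
\qquad\text{for }j\ne j'.
\end{equation}

By Bertrand's postulate, there is a prime $p$ with
$q^{21/2}/2\le p\le q^{21/2}$. Regard $\bF_p^2$ as a subset of $\bF_q^{21}$
through any injection, for instance through the base-$q$ digits of $a+pb$.
No algebraic structure needs to be preserved. For $y\in\bF_p$ and $u\in\cU$,
let $B_{y,u}$ be the real matrix with $q^{16}r^2$ rows whose $j$th column is
\begin{equation}\label{DefB}
\sigma_j(u)\;e_{H_u(T_y(j))}\otimes v_j,
\end{equation}
where $(e_b)_{b\in\bF_q^{16}}$ is the standard basis of $\bR^{q^{16}}$.

\begin{theorem}\label{ThmBlock}
If $2\le s\le q^{17}$, then every $s$-sparse $x\in\bK^N$ satisfies
\[
\bE_y\bE_u\Big|\,\|B_{y,u}x\|_2-\|x\|_2\Big|\le\eta\,\|x\|_2,
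\qquad
\eta:=(\log_2s)^2\Big(\frac{34\sqrt n}{q}+213\,n^{5/3}\sqrt{\frac qr}\,\Big).
\]
\end{theorem}

We call the fibers of $T_y$ the \emph{$y$-classes}. The proof treats the
largest entry of $x$ in each class by Lemma~\ref{LemMixing}. The other
entries occupy few classes on average, by Lemma~\ref{LemTangent}, and the
next lemma controls their effect.

\begin{lemma}\label{LemCrowd}
Fix $y\in\bF_p$. Suppose that the support of $w\in\bK^N$ meets $d$ of the
$y$-classes and that the restriction of $w$ to each class has $\ell_1$-norm
at most $\tau$. Then
\[
\bE_u\|B_{y,u}w\|_2\le\|w\|_2+\frac{5n\,\tau\,d^{2/3}}{q\sqrt r}.
\]
\end{lemma}

\begin{proof}
Let $V$ be the image under $T_y$ of the support of $w$, so that $|V|=d$.
For $z\in V$, put $g_{z,u}=\sum_{j:\,T_y(j)=z}w_j\sigma_j(u)v_j$. Then
$B_{y,u}w=\sum_{z\in V}e_{H_u(z)}\otimes g_{z,u}$. By the second bound in
\eqref{Coh}, $|\langle g_{z,u},g_{z',u}\rangle|\le\tau^2n/r$ for $z\ne z'$.
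Hence
\[
\|B_{y,u}w\|_2\le\Big(\sum_{z\in V}\|g_{z,u}\|_2^2\Big)^{1/2}
+\tau\sqrt{\frac nr}\,\sqrt{\Col_u(V)} .
\]
The classes do not depend on $u$, so both bounds in \eqref{Coh} apply within
a class:
\[
\bE_u\sum_{z\in V}\|g_{z,u}\|_2^2
=\sum_{j,j':\,T_y(j)=T_y(j')}w_j\overline{w_{j'}}\,
\langle v_j,v_{j'}\rangle\,\bE_u\,\sigma_j(u)\sigma_{j'}(u)
\le\|w\|_2^2+\frac{d\,\tau^2n^2}{q^2r}.
\]
Jensen's inequality and Lemma~\ref{LemCol} now give
\[
\bE_u\|B_{y,u}w\|_2\le\|w\|_2+\frac{n\,\tau\,d^{1/2}}{q\sqrt r}
+\frac{4\sqrt n\,\tau\,d^{2/3}}{q\sqrt r},
\]
which implies the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmBlock}]
Normalize $x$ so that $\|x\|_2=1$. List its support as $j_1,j_2,\ldots$ in
order of nonincreasing magnitude, so that $|x_{j_t}|\le t^{-1/2}$. For
$y\in\bF_p$, the rank of $j_t$ within its class is
\[
\rho_y(t)=\big|\{t'\le t:\ T_y(j_{t'})=T_y(j_t)\}\big| .
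\]
Let $x^y$ be the restriction of $x$ to the indices $j_t$ with $\rho_y(t)=1$.
For powers of two $k$ and $L$ in $[2,s]$, let $x^{y,k,L}$ be the restriction
of $x$ to the indices $j_t$ with $k\le t<2k$ and $L\le\rho_y(t)<2L$. Since
$\rho_y(t)\le t\le s$, we have $x=x^y+\sum_{k,L}x^{y,k,L}$, where the sum
has at most $(\log_2s)^2$ terms. This decomposition does not depend on $u$.
The triangle inequality yields
\begin{equation}\label{Split}
\Big|\|B_{y,u}x\|_2-\|x\|_2\Big|
\le\Big|\|B_{y,u}x^y\|_2-\|x^y\|_2\Big|
+\sum_{k,L}\Big(\|B_{y,u}x^{y,k,L}\|_2+\|x^{y,k,L}\|_2\Big).
\end{equation}

Consider $x^y$ first. The map $T_y$ is injective on its support. Define
$w_{T_y(j)}=|x_j|$ for $j$ in this support and $w_z=0$ elsewhere. Then
$\|w\|_2\le1$ and $\|w\|_1^2\le s\le q^{17}$. By \eqref{Coh} and
Lemma~\ref{LemMixing},
\[
\bE_u\Big|\|B_{y,u}x^y\|_2^2-\|x^y\|_2^2\Big|
\le\frac nr\,\bE_u\sum_{z,z':\,H_u(z)=H_u(z')}w_zw_{z'}\le\frac{5nq}{r}.
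\]
As $|a-b|\le|a^2-b^2|^{1/2}$ for $a,b\ge0$, it follows for every $y$ that
\begin{equation}\label{First}
\bE_u\Big|\|B_{y,u}x^y\|_2-\|x^y\|_2\Big|\le3\sqrt{nq/r}.
\end{equation}

Next fix $k$ and $L$, and let $d_y$ be the number of $y$-classes met by the
support of $x^{y,k,L}$. Each of these classes contains at least $L$ elements
of the set $\{j_t:t<2k\}$, and this set does not depend on $y$.
Lemma~\ref{LemTangent} thus gives
\begin{equation}\label{Few}
\bE_y\,d_y\le\frac{48n}{p}\Big(\frac{2k}{L}\Big)^{3/2}
\le\frac{272\,n}{q^{21/2}}\Big(\frac kL\Big)^{3/2}.
\end{equation}
In each class, $x^{y,k,L}$ has at most $L$ nonzero entries, all of magnitude
at most $k^{-1/2}$. Since $k\le q^{17}$, we deduce that
\begin{equation}\label{Second}
\bE_y\|x^{y,k,L}\|_2\le\Big(\frac Lk\,\bE_y\,d_y\Big)^{1/2}
\le\Big(\frac{272\,n\sqrt k}{q^{21/2}}\Big)^{1/2}\le\frac{17\sqrt n}{q}.
\end{equation}
Furthermore, \eqref{Few} and Jensen's inequality give
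$\bE_y\,d_y^{2/3}\le42\,n^{2/3}q^{-7}k/L$. Lemma~\ref{LemCrowd} with
$\tau=L/\sqrt k$ then leads to
\begin{equation}\label{Third}
\bE_y\bE_u\|B_{y,u}x^{y,k,L}\|_2
\le\frac{17\sqrt n}{q}+\frac{210\,n^{5/3}\sqrt k}{q^8\sqrt r}
\le\frac{17\sqrt n}{q}+210\,n^{5/3}\sqrt{\frac qr}.
\end{equation}
Averaging \eqref{Split} and inserting \eqref{First}, \eqref{Second}, and
\eqref{Third} proves the theorem.
\end{proof}

\begin{remark}\label{RkNotRIP}
The average of norms cannot be replaced by an average of squared norms.
If $N\ge p^2s$, then some $0$-class contains $s$ indices. Let $x$ have
entries $\pm1$ on these indices, with signs matching one row of one matrix
$B_{0,u}$ that is nonzero there. That row alone gives
\[
\bE_y\bE_u\|B_{y,u}x\|_2^2\ge\frac{s}{pq^4r^2}\,\|x\|_2^2 .
\]
With the parameters chosen below, this factor is at least
$s^{1/34}/\polylog(N)$. Stacking the $B_{y,u}$ therefore does not produce a
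standard RIP matrix.
\end{remark}

\section{Deterministic embedding of $s$-sparse vectors from $\ell_2^N$ to
$\ell_1^m$ with subquadratic $m$}\label{SecMain}

We now choose the parameters and apply Theorem~\ref{ThmIndyk} to each block.
Irrational entries are understood to be computed to any prescribed
precision.

\begin{theorem}\label{ThmMain}
Fix $\delta,\eps\in(0,1)$ and $\bK\in\{\bR,\bC\}$. For all integers $N\ge2$
and $1\le s\le N$, one can construct in deterministic time polynomial in $N$
a matrix $A\in\bK^{m\times N}$ with
\[
m\le C(\delta,\eps)\,s^{65/34+\eps}\,\ln^7(N)
\]
such that
\[
(1-\delta)\|x\|_2\le\|Ax\|_1\le(1+\delta)\|x\|_2
\qquad\text{for all $s$-sparse }x\in\bK^N.
\]
\end{theorem}

\begin{proof}
In this proof, $C$ denotes constants that depend only on $\delta$ and
$\eps$. We first find matrices $B_1,\ldots,B_D\in\bR^{M\times N}$ such that
\begin{equation}\label{Goal1}
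\bigg|\frac1D\sum_{l=1}^D\|B_lx\|_2-\|x\|_2\bigg|\le\frac\delta3\,\|x\|_2
\qquad\text{for all $s$-sparse }x
\end{equation}
and
\begin{equation}\label{Goal2}
DM^{1+\eps/20}\le Cs^{65/34+\eps}n^7 .
\end{equation}
Write $\lambda=\log_2s$. Fix $s_0=s_0(\delta)\ge8^{17}$ such that
$34\lambda^2s^{-1/34}\le\delta/6$ whenever $s\ge s_0$.

Suppose that $s\ge\max\{s_0,n^{17}\}$. Let $q$ and then $r$ be the smallest
powers of two with
\[
q\ge s^{1/17}\qquad\text{and}\qquad
r\ge(1278/\delta)^2\lambda^4n^{10/3}q .
\]
Then $q\ge\max\{8,n\}$, so $\sqrt n/q\le q^{-1/2}\le s^{-1/34}$. The
quantity $\eta$ of Theorem~\ref{ThmBlock} is at most $\delta/6+\delta/6$,
and the matrices $B_{y,u}$ satisfy \eqref{Goal1}. Their number and their
height are
\[
D=pq^4\le q^{29/2}\qquad\text{and}\qquad
M=q^{16}r^2\le Cq^{18}\lambda^8n^{20/3}.
\]
Since $q<2s^{1/17}$, we obtain
$DM^{1+\eps/20}\le Cq^{65/2+\eps}\lambda^9n^7\le Cs^{65/34+\eps}n^7$,
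which is \eqref{Goal2}.

Suppose instead that $s<\max\{s_0,n^{17}\}$. Let $r$ be the smallest power
of two with $r\ge3sn/\delta$, take $D=1$, and let $B_1$ have columns $v_j$.
By \eqref{Coh},
\[
\big|\|B_1x\|_2^2-\|x\|_2^2\big|\le(n/r)\|x\|_1^2\le(\delta/3)\|x\|_2^2
\]
for $s$-sparse $x$, and \eqref{Goal1} follows. Here $M=r^2$, so
$M^{1+\eps/20}\le Cs^{2+\eps}n^3$. This implies \eqref{Goal2} because
$s^{3/34}\le Cn^{3/2}$.

In either case, let $F$ be given by Theorem~\ref{ThmIndyk} with parameters
$\delta/3$ and $\eps/20$. For $\bK=\bR$, define $A$ by stacking the matrices
$D^{-1}FB_l$. Then $\|Ax\|_1=D^{-1}\sum_l\|FB_lx\|_1$ lies between
$(1-\delta/3)^2\|x\|_2$ and $(1+\delta/3)^2\|x\|_2$ for all $s$-sparse
$x\in\bR^N$, which gives the required inequalities. The bound on $m$ follows
from \eqref{Goal2} and $n\le3\ln(N)$. The numbers $p$, $q$, $r$, $D$, and
$M$ are polynomially bounded in $N$. The prime, the fields, and the
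polynomials $\pi_u$ can therefore be found by exhaustive search, and the
whole construction takes polynomial time.

For $\bK=\bC$, let $\widetilde A$ be the real matrix just obtained for the
parameters $2N$ and $2s$, and define $Ax=(2/\pi)\,\widetilde A\,(x,ix)$.
For $\phi$ uniform in $[0,2\pi]$, we have
$\bE_\phi|\Re(e^{i\phi}\zeta)|=(2/\pi)|\zeta|$ for all $\zeta\in\bC$. Hence
\[
\|Ax\|_1=\bE_\phi\big\|\widetilde A\,\Re\big(e^{i\phi}(x,ix)\big)\big\|_1 .
\]
If $x$ is $s$-sparse, then for every $\phi$ the real vector
$\Re(e^{i\phi}(x,ix))$ is $2s$-sparse and has $\ell_2$-norm $\|x\|_2$. The
complex case thus follows from the real one.
\end{proof}

\begin{remark}
The matrix $F$ is the only ingredient not given by a short formula. One may
replace it by the Golomb-ruler matrix of \cite[Theorem 3]{Fou}, which for a
prime $p'\ge3$ embeds $\ell_2^{p'}(\bC)$ into $\ell_1^{6p'^2-6p'+1}(\bC)$
with distortion at most $\sqrt2$. Take $M\le p'\le2M$, and take $\delta=1/2$
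in \eqref{Goal1}. The resulting matrix has distortion at most $7\sqrt2/5<2$
on complex $s$-sparse vectors and $O(DM^2)\le s^{101/34}\polylog(N)$ rows.
So the exponent $4$ of \cite{Fou} drops below $3$ even with elementary
formulas only.
\end{remark}

\section{Outlook into list decoding}\label{SecOutlook}

The upper estimate in \eqref{Goal1} can be realized by a matrix of signs,
whose columns then form a binary code with short lists.

\begin{corollary}
Fix $\eps\in(0,1)$. For $\theta\in(0,1)$ and $N\ge2/\theta^2$, one can
construct in deterministic time polynomial in $N$ vectors
$c_0,\ldots,c_{N-1}\in\{\pm1\}^m$, with
$m\le C(\eps)\,\theta^{-65/17-\eps}\ln^7(N)$, such that every
$g\in\{\pm1\}^m$ satisfies $\langle g,c_j\rangle\ge\theta m$ for fewer than
$2/\theta^2$ indices $j$.
\end{corollary}

\begin{proof}
Take $B_1,\ldots,B_D$ from the previous proof with
$s=\lceil2/\theta^2\rceil$, with $\delta=1/2$, and with $\eps/2$ in place of
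$\eps$. There is an orthogonal matrix $O$ such that all entries of
$\sqrt M\,OB_l$ are $\pm1$. For the matrices \eqref{DefB}, it is a
normalized Hadamard matrix acting on the first tensor factor. In the other
case, it is the identity. Let the $c_j$ be the columns of the matrix
obtained by stacking the $\sqrt M\,OB_l$, so that $m=DM$. If
$\langle g,c_j\rangle\ge\theta m$ on a set of $s$ indices with indicator
vector $x$, then the Cauchy--Schwarz inequality and \eqref{Goal1} give
\[
\theta s\le\frac1m\Big\|\sum_jx_jc_j\Big\|_1
\le\frac1D\sum_{l=1}^D\|B_lx\|_2\le\frac76\sqrt s .
\]
This contradicts $s\ge2/\theta^2$.
\end{proof}

Up to polylogarithmic factors in $N$, small bias and the Johnson bound give
lists of size $O(\theta^{-2})$ at length $\theta^{-4}$. Guruswami and Rudra
\cite{GR} reach the shorter length $\theta^{-3-\eps}$, with efficient
decoding, but with a larger bound on the lists. By the argument above, sign
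matrices with the `$\ell_2$ to $\ell_1$' RIP and $s^\nu\polylog(N)$ rows
would improve on their length if $\nu<3/2$. We leave open whether the
exponent $65/34$ in Theorem~\ref{ThmMain} can be lowered to $3/2$.

\end{document}
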